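# A Short Proof for Multi-Round Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Huang, Yu and Chen introduced Multi-Round Influence Maximization (MRIM). Their main theorem says that a near-linear-time greedy policy achieves, with high probability, a $1-e^{-(1-1/e)}-\varepsilon\approx 0.468-\varepsilon$ fraction of the adaptive optimum. We give a short, self-contained proof with the better ratio $1/2-\varepsilon$. The proof counts each node in the first round in which either the greedy or the optimal policy reaches it, and it controls the sampling error with a single product martingale. It needs neither adaptive submodularity, nor the $1-1/e$ bound, nor the analysis of the IMM algorithm, and it avoids two known gaps in the original argument. The same lemmas give the ratio $1/2-\varepsilon$ in all five theorems of that paper.

## 1 Introduction

An advertiser who runs several campaigns for one product on a social network cares about how many people are reached at least once. Sun et al. [1] formalize this as the MRIM problem. Influence spreads in $T$ independent rounds, each started by at most $k$ seeds, and the objective is the expected size of the union of the activated sets. A non-adaptive advertiser fixes all seeds in advance. An adaptive one sees the outcome of each round before seeding the next.

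The main theorem of [1] concerns the adaptive case. With probability at least $1-n^{-\ell}$, seeding each round greedily is a $(1-e^{-(1-1/e)}-\varepsilon)$-approximation to the best policy. This is stated for a Monte Carlo algorithm, AdaGreedy, and for a near-linear-time one, AdaIMM. Three companion theorems treat the non-adaptive algorithms CR-Greedy, WR-Greedy and CR-NAIMM.

The original proof has four layers. It establishes adaptive submodularity by a coupling, applies the theorem of Golovin and Krause [2] across rounds, applies the $1-1/e$ bound within a round, and imports the analysis of IMM [3]. Gaps have since been found both in the analysis of IMM [4] and in the way the failure probabilities of the rounds are combined [5].

Our proof compares the greedy set $S$ with the union $S\cup O$, where $O$ is a competing set. Greedy always obtains half the value of this union. Stated this way, the guarantee adds up over rounds without further loss. It is also easy to transfer from samples to expectations, since it says that among the samples hit by $S\cup O$, at least half are hit by $S$. For a poor set $S$, this asks a biased coin to behave like a fair one.

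This paper thus gives (a) a short proof of the adaptive theorem, with ratio $1/2-\varepsilon$ (Theorems 3 and 5); (b) a rigorous treatment of its high-probability clause; and (c) the three non-adaptive theorems from the same lemmas (Theorems 1, 2 and 4). The approximation guarantee of AdaIMM rests on Lemmas 1–4 alone. Beyond elementary inequalities, we use only the Chernoff bound and optional stopping at a bounded time.

The algorithms and sample sizes are those of [1], with two qualifications. In WR-Greedy we let the candidates of one step share their simulations, a detail that [1] leaves unspecified (Section 3.2). Also, the pseudocode of each scalable algorithm contains a surplus factor in its sample sizes. The approximation guarantees hold with or without these factors, but the time bounds stated in [1] require their removal (Appendix A).

### 1.1 Related Work

The triggering model and its live-edge description are due to Kempe et al. [6]. Our Lemma 1 is the pairing argument of Fisher, Nemhauser and Wolsey [7] for the locally greedy algorithm, with the errors recorded. In particular, the ratio $1/2$ for WR-Greedy with exact values follows from their work.

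Charging the optimum to the greedy policy is also familiar in adaptive optimization. Chan and Farias [8] obtain $1/2$ for myopic policies in stochastic depletion problems. When each round is solved only to within $1-1/e$, their bound falls to about $0.39$. Asadpour and Nazerzadeh [9], Golovin and Krause [10] and Tang [11] obtain $1/2$ under matroid constraints when feedback follows every single item. Tang's locally greedy policy is the closest to ours. Lemma 2 is an argument of this family, arranged so that the factor two is paid only once although feedback comes in batches.

Huang et al. [5] pointed out that a union bound over rounds does not prove the high-probability claim of [1], because a policy can meet exponentially many histories. For a related batch model they prove a guarantee in expectation, and one with high probability when there are many rounds. Lemma 3 closes this gap in MRIM for every $T$.

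Reverse influence sampling is due to Borgs et al. [12], and we bound the cost of one sample as in [12, 13]. Chen [4] observed that the analysis of IMM applies fixed-length concentration bounds at a random length, and proposed two modifications of the algorithm. Lemma 4 needs neither, though it does not address IMM's single-round ratio $1-1/e$. Its martingale is Wald's likelihood ratio [14]. The idea of certifying accuracy by the number of successes comes from Dagum et al. [15], and was used for influence maximization by Nguyen et al. [16]. Recently, Seddighin [17] and Zhang [18] removed the factor $k$ from the single-round running time with different algorithms.

## 2 Model and Problem Definition

### 2.1 Multi-Round Diffusion Model

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m$ edges. In the triggering model, every node independently draws a subset of its incoming edges. The drawn edges form a *live-edge graph* $L$. A seed set $S$ activates the set $\Gamma(L,S)\supseteq S$ of nodes reachable from $S$ in $L$. The $T$ rounds use independent copies $L_1,\dots,L_T$.

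A schedule is a set $\mathcal S\subseteq V\times[T]$, with $S_t=\{v:(v,t)\in\mathcal S\}$. Its spread is
$$\rho(\mathcal S)=\mathbb E\,\Big|\bigcup_{t=1}^T\Gamma(L_t,S_t)\Big|.$$
A set function $F$ is *monotone submodular* if its gains $F(P\cup\{x\})-F(P)$ are nonnegative and do not increase as $P$ grows. The size of a union of sets indexed by $P$ has this property, and expectations preserve it. Every set function below is of this kind.

### 2.2 Multi-Round Influence Maximization

A schedule is *feasible* if $|S_t|\le k$ for all $t$, where $1\le k\le n$. Non-adaptive MRIM asks for a feasible $\mathcal S^*$ that maximizes $\rho$. The adaptive problem is defined in Section 4.1.

Throughout, $\ell>0$ and $0<\varepsilon<1/2$, since the approximation claims are trivial for larger $\varepsilon$. Inside $O(\cdot)$, $\ell$ stands for $\max\{\ell,1\}$. As in [1], a forward simulation is charged $O(m)$ time. Drawing the live edges into a node $u$ takes time $O(1+\deg^-u)$.

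We use the Chernoff bound in the following form. If $\bar X$ is the average of $R$ i.i.d. variables in $[0,b]$ with expectation at most $\mu$, then for $0<x\le1$,
$$\Pr\big[\,|\bar X-\mathbb E\bar X|>x\mu\,\big]\le 2\exp\big(-R\mu x^2/(3b)\big).\tag{1}$$

## 3 Non-Adaptive MRIM

A *run* builds a schedule by adding one new pair at a time, in any order, until every round has $k$ seeds. Fix a set function $F$, and suppose that step $j$ adds $(v,t)$ to the current set $P$. The *gain* and the *error* of this step are
$$g_j=F(P\cup\{(v,t)\})-F(P),\qquad \delta_j=\max_{u\in V}F(P\cup\{(u,t)\})-F(P\cup\{(v,t)\}).$$

**Lemma 1.** *Let $F$ be monotone submodular with $F(\emptyset)=0$, and let a run produce $\mathcal S$. For every feasible $\mathcal O$ there is a set $J$ of $|\mathcal O|$ steps such that*
$$F(\mathcal S\cup\mathcal O)\le 2F(\mathcal S)+\sum_{j\in J}\delta_j .$$

*Proof.* Match the pairs of $\mathcal O$ to distinct steps of the same round. A pair matched to step $j$ would have gained at most $g_j+\delta_j$ at that step, so it gains no more when added to any superset of $\mathcal S$. Add the pairs of $\mathcal O$ to $\mathcal S$ one at a time, and use $\sum_{j\in J}g_j\le F(\mathcal S)$. ∎

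Put $s=\min\{n,kT\}$. Seeding $s$ distinct nodes shows that $\rho(\mathcal S^*)\ge s$. We may also assume $|\mathcal S^*|\le s$, because seeding every node once is optimal when $kT\ge n$. By Lemma 1, a run is therefore a $(1/2-\varepsilon)$-approximation whenever
$$\text{the errors of any $s$ steps, measured by $\rho$, add up to at most } 2\varepsilon\rho(\mathcal S^*).\tag{2}$$

### 3.1 Cross-Round Setting

In each step, CR-Greedy considers every unused pair $(v,t)$ whose round is not full. It estimates $\rho(P\cup\{(v,t)\})$ from $R$ new simulations and adds the pair with the largest estimate.

**Theorem 1.** *Let $R=\lceil31k^2T^2n\ln(2kn^{\ell+1})/\varepsilon^2\rceil$. With probability at least $1-n^{-\ell}$, the output of CR-Greedy satisfies $\rho(\mathcal S^o)\ge(\frac12-\varepsilon)\rho(\mathcal S^*)$. The running time is $O(k^3\ell T^4n^2m\log n/\varepsilon^2)$.*

*Proof.* There are at most $kT^2n$ estimates, which gives the time bound. Condition (2) holds if each is accurate to within $\varepsilon\rho(\mathcal S^*)/s$. Apply (1), conditionally on the earlier steps, with $b=n$, $\mu=\rho(\mathcal S^*)\ge s$ and $x=\varepsilon/s$. Since $s\le kT$, the probability that some estimate fails is at most $2kT^2n\,(2kn^{\ell+1})^{-10T}\le n^{-\ell}$. ∎

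### 3.2 Within-Round Setting

WR-Greedy fills the rounds in order, and each step considers only pairs of the current round. We evaluate all candidates of a step on the same $R$ new simulations. The step then maximizes an $R$-sample average of the *marginal gain*, which is the quantity that the proof in [1] treats as estimated. If the earlier rounds are instead simulated independently for each candidate, the proof of Theorem 1 applies with its larger $R$.

**Theorem 2.** *Let $R=\lceil31k^2n\ln(2kn^{\ell+1}T)/\varepsilon^2\rceil$. With probability at least $1-n^{-\ell}$, the output of WR-Greedy satisfies $\rho(\mathcal S^o)\ge(\frac12-\varepsilon)\rho(\mathcal S^*)$. The running time is $O(k^3\ell Tn^2m\log(nT)/\varepsilon^2)$.*

*Proof.* There are at most $kTn$ estimates, which gives the time bound. For a candidate with true gain $g$, apply (1) with $b=n$, $\mu=1+g$ and $x=\varepsilon/3$. Except with probability $2kTn\,e^{-R\varepsilon^2/(27n)}\le n^{-\ell}$, every gain $g$ is estimated to within $\varepsilon(1+g)/3$.

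In that case, comparing the chosen candidate of step $j$ with the best one gives $\delta_j\le\frac\varepsilon3(2+2g_j+\delta_j)$, so $\delta_j\le\varepsilon(1+g_j)$. Any $s$ errors add up to at most $\varepsilon(s+\rho(\mathcal S^o))\le2\varepsilon\rho(\mathcal S^*)$, which is (2). ∎

The faster algorithm thus has the same guarantee as the slower one.

## 4 Adaptive MRIM

### 4.1 Notations and Definition

A *policy* $\pi$ chooses each $S_t$, of size at most $k$, as a function of what it has observed of $L_1,\dots,L_{t-1}$. Write $A_t=\bigcup_{i\le t}\Gamma(L_i,S_i)$, with $A_0=\emptyset$. The value of the policy is $f_{\rm avg}(\pi)=\mathbb E|A_T|$, and $\pi^*$ denotes an optimal policy. When $A$ has already been reached, the expected gain from seeding $S$ is
$$\sigma_A(S)=\mathbb E\,|\Gamma(L,S)\setminus A|.$$

AdaGreedy and AdaIMM compute $S_t$ from $A_{t-1}$ and fresh private coins $\omega_t$. Fixing $\omega=(\omega_1,\dots,\omega_T)$ gives a policy $\pi_\omega$. The claim to be proved is that, for most $\omega$, the value $f_{\rm avg}(\pi_\omega)$, an average over all diffusion outcomes, is large.

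The *deficit* $d_F(S)$ of a set $S$ is the least $d\ge0$ such that
$$F(S)\ge(\tfrac12-d)\,F(S\cup O)\quad\text{for every feasible }O.$$
For a single round, feasible means $|O|\le k$. The deficit lies in $[0,\frac12]$ and does not change when $F$ is rescaled. By Lemma 1, an error-free run has deficit zero.

### 4.2 Counting First Activations and the Greedy Policy

**Lemma 2.** *Run a policy $\pi$ and the optimal policy $\pi^*$ on the same graphs $L_1,\dots,L_T$. Let $S_t$ and $S_t^*$ be their seed sets, and let $A_t$ be the set reached by $\pi$. Then*
$$f_{\rm avg}(\pi)=\sum_{t=1}^T\mathbb E\,\sigma_{A_{t-1}}(S_t),\qquad f_{\rm avg}(\pi^*)\le\sum_{t=1}^T\mathbb E\,\sigma_{A_{t-1}}(S_t\cup S_t^*).$$

*Proof.* The sets $\Gamma(L_t,S_t)\setminus A_{t-1}$ partition $A_T$. A node reached by $\pi^*$ lies in $\Gamma(L_t,S_t\cup S_t^*)\setminus A_{t-1}$, where $t$ is the first round in which either policy reaches it. Take expectations, using that $L_t$ is independent of $(A_{t-1},S_t,S_t^*)$. ∎

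With exact values the proof is already complete: by Lemma 1, each term of the second sum is at most twice the corresponding term of the first. With sampling, the policy may choose badly after some histories. Only a weighted average of its deficits matters, however, and Jensen's inequality controls that average.

**Lemma 3.** *Let $c,K>0$. Suppose that for every $A\subseteq V$, the random set $S$ selected on input $A$ satisfies $\mathbb E\exp(c\,d_{\sigma_A}(S)^2)\le K$. Then*
$$\Pr_\omega\big[f_{\rm avg}(\pi_\omega)<(\tfrac12-\varepsilon)f_{\rm avg}(\pi^*)\big]\le2TKe^{-c\varepsilon^2}.$$

*Proof.* Fix $\omega$, and write $\mathbb E_L$ for expectation over the live-edge graphs. Let $D_t$ be the deficit of $S_t$ for $\sigma_{A_{t-1}}$, and put
$$w_t=\sigma_{A_{t-1}}(S_t\cup S_t^*),\qquad W=\sum_t\mathbb E_Lw_t,\qquad \bar D=\frac1W\sum_t\mathbb E_L[w_tD_t]\in[0,\tfrac12].$$
Lemma 2 gives $W\ge f_{\rm avg}(\pi^*)>0$ and
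$$f_{\rm avg}(\pi_\omega)\ge\sum_t\mathbb E_L\big[(\tfrac12-D_t)w_t\big]=(\tfrac12-\bar D)W\ge(\tfrac12-\bar D)f_{\rm avg}(\pi^*).$$
Also $w_t\le\sigma_\emptyset(S_t)+\sigma_\emptyset(S_t^*)\le2f_{\rm avg}(\pi^*)\le2W$. By Jensen's inequality,
$$e^{c\bar D^2}\le\sum_t\mathbb E_L\Big[\frac{w_t}W\,e^{cD_t^2}\Big]\le2\sum_t\mathbb E_L\,e^{cD_t^2}.$$
Now average over $\omega$. Since $\omega_t$ is independent of $A_{t-1}$, the hypothesis gives $\mathbb E_\omega e^{c\bar D^2}\le2TK$. Markov's inequality then bounds $\Pr_\omega[\bar D>\varepsilon]$ as claimed. ∎

In round $t$, AdaGreedy makes $k$ greedy steps for $\sigma_{A_{t-1}}$, estimating the value (or the gain) of each candidate from $R$ simulations.

**Theorem 3.** *Let $R=\lceil31k^2n\ln(2kn^{\ell+1}T)/\varepsilon^2\rceil$. With probability at least $1-n^{-\ell}$, the policy of AdaGreedy satisfies $f_{\rm avg}(\pi_\omega)\ge(\frac12-\varepsilon)f_{\rm avg}(\pi^*)$. The running time over all $T$ rounds is $O(k^3\ell Tn^2m\log(nT)/\varepsilon^2)$.*

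*Proof.* A round makes at most $kn$ estimates, which gives the time bound. If $A=V$, the deficit $d$ of the selected set $S$ is zero. Otherwise let $\mu=\max_{|O|\le k}\sigma_A(O)\ge1$. Put $c=R/(6k^2n)$ and take $0<y\le\frac12$.

By (1), all estimates of the round are accurate to within $y\mu/k$, except with probability $2kn\,e^{-2cy^2}$. When they are, Lemma 1 shows that $M=\max_{|O|\le k}\sigma_A(S\cup O)$ satisfies $M\le2\sigma_A(S)+2y\mu\le2\sigma_A(S)+2yM$. This says that $d\le y$. Hence
$$\mathbb E\,e^{cd^2}=\int_0^\infty\Pr[e^{cd^2}>z]\,dz\le\int_0^\infty\min\{1,2kn/z^2\}\,dz=2\sqrt{2kn}.$$
By Lemma 3, the failure probability is at most $4T\sqrt{2kn}\,(2kn^{\ell+1}T)^{-5}\le n^{-\ell}$. ∎

## 5 Scalable Implementations

Fix a number of rounds $\tau$ and a set $U\subseteq V$ of $\nu\ge1$ nodes. A *reverse-reachable sample* draws a uniform root $v\in U$ and new live-edge graphs $L_1,\dots,L_\tau$. By backward search it computes
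$$\mathcal R=\{(u,t):v\in\Gamma(L_t,\{u\})\}.$$
A schedule meets $\mathcal R$ exactly when it activates the root. Thus $p(\mathcal S)=\Pr[\mathcal S\cap\mathcal R\ne\emptyset]$ equals $\rho(\mathcal S)/n$ when $(U,\tau)=(V,T)$, and equals $\sigma_A(S_1)/\nu$ when $(U,\tau)=(V\setminus A,1)$.

Let $\Lambda(\mathcal S)$ count the samples drawn so far that meet $\mathcal S$. *Node selection* is the cross-round greedy algorithm applied to $\Lambda$, with a fixed rule for ties. It is an error-free run for $\Lambda$, and it has at most $N=\binom nk^\tau$ possible outputs.

Both scalable algorithms are instances of the following procedure, with parameters $h',h^*\ge1$ and $0<\varepsilon'<1$. In the notation of [1, 3], $h'=\lambda'/\nu$ and $h^*=\lambda^*/\nu$.

> **Algorithm 1 (IMM).** Set $LB=1$ and $I=\lfloor\log_2\max\{\nu-1,1\}\rfloor$.
>
> 1. For $i=1,\dots,I$: extend the sample list to length $\lceil2^ih'\rceil$ and run node selection. Let $\varphi$ be the fraction of samples that its result meets. If $\varphi\ge(1+\varepsilon')2^{-i}$, set $LB=\nu\varphi/(1+\varepsilon')$ and leave the loop.
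> 2. Extend the list until its length exceeds $\nu h^*/LB$. Return the result $\mathcal S^o$ of node selection.

The next lemma is the whole correctness analysis. In particular, we never need $LB$ to be a lower bound on the optimum.

**Lemma 4.** *If $h',h^*\ge H>0$, then $\Pr[\mathcal S^o=\mathcal S]\le\exp(-2H\,d_p(\mathcal S)^2)$ for every $\mathcal S$. Consequently, $\mathbb E\exp(2H\,d_p(\mathcal S^o)^2)\le N$.*

*Proof.* At the end, some feasible set meets at least $H$ samples. If a test in step 1 succeeded, the tested set does. Otherwise there are more than $\nu H$ samples, so some root $v$ occurs at least $H$ times, and $\{(v,1)\}$ does. By Lemma 1, we always have $\Lambda(\mathcal S^o)\ge H/2$.

Fix $\mathcal S$ and write $d=d_p(\mathcal S)$. The claim is trivial if $d=0$. If $p(\mathcal S)=0$, then $\mathcal S$ is almost surely not the output. So assume $0<d<\frac12$, and choose a feasible $\mathcal O$ such that $q=p(\mathcal S\cup\mathcal O)$ satisfies $p(\mathcal S)=(\frac12-d)q$. For the $j$-th sample $\mathcal R_j$, define
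$$Z_j=\begin{cases}1/(1-2d)&\text{if $\mathcal R_j$ meets $\mathcal S$,}\\ 1/(1+2d)&\text{if $\mathcal R_j$ meets $\mathcal O$ but not $\mathcal S$,}\\ 1&\text{otherwise.}\end{cases}$$
The $Z_j$ are independent with mean $\frac q2+\frac q2+(1-q)=1$, so their partial products form a martingale. The final length $\theta$ of the list is a bounded stopping time. Hence $\mathbb E[Z_1\cdots Z_\theta]=1$.

Let $a$ and $b$ count the samples of the first and second kind in the final list. If $\mathcal S^o=\mathcal S$, then $a\ge H/2$, and Lemma 1 gives $a+b\le2a$. On this event,
$$Z_1\cdots Z_\theta=(1-2d)^{-a}(1+2d)^{-b}\ge(1-4d^2)^{-a}\ge e^{2Hd^2}.$$
Markov's inequality proves the first claim. Summing over the possible outputs proves the second. ∎

**Lemma 5.** *Algorithm 1 runs in expected time $O\big(\tau(n+m)\max\{h',h^*\}+\tau^2kn\log n\big)$.*

The proof, a geometric sum over the iterations, is in Appendix B.

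### 5.1 Non-Adaptive IMM

CR-NAIMM is Algorithm 1 with $(U,\tau)=(V,T)$. Its parameters $h'$ and $h^*$ are listed in Appendix A. Both are at least $H=\ln(2Nn^\ell)/\varepsilon^2$, and both are $O((Tk+\ell)\log n/\varepsilon^2)$.

**Theorem 4.** *With probability at least $1-n^{-\ell}$, the output of CR-NAIMM satisfies $\rho(\mathcal S^o)\ge(\frac12-\varepsilon)\rho(\mathcal S^*)$. The expected running time is $O(T^2(k+\ell)(n+m)\log n/\varepsilon^2)$.*

*Proof.* By Lemma 4 and Markov's inequality, $\Pr[d_\rho(\mathcal S^o)>\varepsilon]\le Ne^{-2H\varepsilon^2}\le n^{-\ell}$. Outside this event, $\rho(\mathcal S^o)\ge(\frac12-\varepsilon)\rho(\mathcal S^o\cup\mathcal S^*)\ge(\frac12-\varepsilon)\rho(\mathcal S^*)$. Lemma 5 gives the time bound. ∎

### 5.2 Adaptive IMM

In round $t$, AdaIMM runs Algorithm 1 on new samples with $(U,\tau)=(V\setminus A_{t-1},1)$. If $U$ is empty, any choice has deficit zero. Both $h'$ and $h^*$ are now at least $H=\ln(2TNn^\ell)/\varepsilon^2$, and both are $O((k+\ell)\log(nT)/\varepsilon^2)$; see Appendix A.

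**Theorem 5.** *With probability at least $1-n^{-\ell}$, the policy of AdaIMM satisfies*
$$f_{\rm avg}(\pi_\omega)\ge\Big(\frac12-\varepsilon\Big)f_{\rm avg}(\pi^*)\ge\Big(1-e^{-(1-1/e)}-\varepsilon\Big)f_{\rm avg}(\pi^*).$$
*The expected running time over all $T$ rounds is $O(T(k+\ell)(n+m)\log(nT)/\varepsilon^2)$.*

*Proof.* Lemma 4 is the hypothesis of Lemma 3 with $c=2H$ and $K=N$. The failure probability is therefore at most $2TN(2TNn^\ell)^{-2}\le n^{-\ell}$. For the time bound, apply Lemma 5 in each round. ∎

## Appendix

### A Parameters of the IMM Algorithms

The two algorithms use the following values.

| | $\eta$ | $B$ | $\gamma$ |
|---|---|---|---|
| CR-NAIMM | $\varepsilon$ | $2n^\ell$ | $1/2$ |
| AdaIMM | $e^{1-1/e}\varepsilon/2$ | $2Tn^\ell$ | $1-1/e$ |

With $\varepsilon'=\sqrt2\,\eta$, $\alpha=\sqrt{\ln(2B)}$ and $\beta=\sqrt{\gamma\ln(2NB)}$, the parameters are
$$h'=\frac{(2+\frac23\varepsilon')\ln(NB\log_2n)}{\varepsilon'^2},\qquad h^*=\frac{2\big((1-1/e)\alpha+\beta\big)^2}{\eta^2}.$$
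Since $0.9\varepsilon\le\eta\le\varepsilon$ and $\gamma\ge\frac12$, both are at least $\ln(NB)/\varepsilon^2$ and both are $O(\ln(NBn)/\varepsilon^2)$. These bounds and $\varepsilon'<1$ are all that we use. We initialize $LB=1$ in AdaIMM, as in IMM.

The pseudocode in [1] further multiplies $h^*$ by $T$ in CR-NAIMM, although the definition of $\lambda^*$ in the appendix of [1] has no such factor. In AdaIMM it writes $n$ in place of $\nu$ in the prefactors of $\lambda'$ and $\lambda^*$, which multiplies both parameters by $n/\nu$. Lemma 4 needs only lower bounds, so our approximation guarantees also hold with these printed values.

The time bounds stated in [1] fail with the printed values, as two examples with $k=1$ show.

- On a directed cycle whose edges are always live, the printed CR-NAIMM draws $\Omega(T^2\log n)$ samples of size $nT$. Its running time is cubic in $T$.
- Add a node with a single incoming edge from the cycle, live with probability $1/2$, and take $T=2$. With constant probability only this node remains after the first round. The printed AdaIMM then draws $\Omega(n)$ samples of expected size $\Omega(n)$.

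### B Proof of Lemma 5

Let $h=\max\{h',h^*\}$ and $C=\tau(n+m)$. Let $\mathcal O$ be a feasible set maximizing $p$, and put $y_i=2^ip(\mathcal O)$. *Stage $i$* is iteration $i$ of the loop, together with step 2 if its test succeeds. If no test succeeds, step 2 is stage $I+1$.

Success in test $i$ gives $\nu/LB\le2^i$, and in any case $\nu\le2^{I+1}$. So stage $i$ touches only the first $\lceil2^ih\rceil+1$ terms of the i.i.d. sample sequence. Let $Y_{u,t}$ be the number of these terms that contain $(u,t)$. Sampling and node selection in stage $i$ then take time $O(X_i+\tau^2kn)$, where
$$X_i=\sum_{u,t}(1+\deg^-u)\,Y_{u,t}.$$
Each $Y_{u,t}$ is binomial with mean $O(hy_i)$, since $p(\{(u,t)\})\le p(\mathcal O)$. Hence $\mathbb EX_i=O(Chy_i)$. A binomial variable with mean $\mu$ has second moment at most $\mu+\mu^2$. For $y_i\ge16$, the triangle inequality therefore also gives $(\mathbb EX_i^2)^{1/2}=O(Chy_i)$.

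Suppose that $y_i\ge16$ and stage $i$ is reached. Then test $i-1$ failed. By Lemma 1, the fraction of the first $\lceil2^{i-1}h'\rceil$ samples met by $\mathcal O$ is less than
$$2(1+\varepsilon')2^{-(i-1)}\le8\cdot2^{-i}\le p(\mathcal O)/2.$$
By (1), this has probability at most $2e^{-y_i/24}$.

Apply the Cauchy–Schwarz inequality to the stages with $y_i\ge16$. The expected sum of $X_i$ over all stages reached is then at most
$$O(Ch)\Big(\sum_{y_i<16}y_i+\sum_{y_i\ge16}y_ie^{-y_i/48}\Big)=O(Ch),$$
because $y_i$ doubles with $i$. There are $O(\log n)$ stages, so the terms $\tau^2kn$ contribute $O(\tau^2kn\log n)$. ∎
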